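\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Inverting random functions from one sample]{Inverting random functions
from one sample: sharp bounds from variational distance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\begin{abstract}
Consider a random function on an $n$-element set for which the images of any
two elements are at total variation distance at least $t$. We study how well it
can be inverted from one sample, in the worst case over all finite ranges. In
Section~\ref{two} we show that a lower bound of Steel and Sz\'ekely on the
minimax return probability fails for small distances, and we find the exact
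range in which it holds. In Section~\ref{three} we prove that the best possible
guarantee is the reciprocal of
$$n(1-t)+\frac t4\log\bigl(1+nt(1-t)\bigr)+O(t),$$
uniformly for $n\geq 2$ and $0<t<1$. Section~\ref{four} treats the case in
which only sums of distances are known. In Section~\ref{five} we show that the
guaranteed margin by which the true element can be made the most probable
output has order $t(t+1/n)/(1+n(1-t))$.
\end{abstract}

\maketitle

\section{Review of random functions and their inverses}
We work in the non-parametric setting of Steel and Sz\'ekely
\cite{inv1, inv3}, and begin with the definitions that we need.

Let $A$ and $U$ be finite sets, with $n=|A|\geq 2$. A {\em random function}
$\Xi:A\rightarrow U$ assigns to each $a\in A$ a random variable $\xi_a$ with
values in $U$. We write $p_a$ for the distribution of $\xi_a$, and $\EE_a$ for
expectation with respect to $p_a$. To invert $\Xi$, one applies to its output a
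second random function $\Gamma=(\gamma_u):U\rightarrow A$, independent of
$\Xi$, so that
$$\PP[\gamma_{\xi_a}=b]=\sum_{u\in U}p_a(u)\,\PP[\gamma_u=b].$$
The {\em return probability} of $a$ is $r_a=\PP[\gamma_{\xi_a}=a]$. In the
example that motivated these notions, $A$ is a set of phylogenetic trees, $U$
is a set of sequence data, and $\Gamma$ is a reconstruction method.

When no prior distribution on $A$ is available, two measures of success are
natural:
\begin{align*}
r(\Xi)&=\max_\Gamma\ \min_{a\in A}\ r_a,\\
m(\Xi)&=\max_\Gamma\ \min_{a\neq b}\
\bigl(\PP[\gamma_{\xi_a}=a]-\PP[\gamma_{\xi_a}=b]\bigr).
\end{align*}
We call them the {\em minimax return probability} and the {\em margin} of
$\Xi$. In the terminology of \cite{inv3}, $\Xi$ is {\em invertible} when
$m(\Xi)>0$.

The {\em variational distance} is $d(a,b)=\sum_u|p_a(u)-p_b(u)|$. It will be
convenient to use the total variation distance and the {\em overlap},
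$$t_{ab}=\tfrac12 d(a,b)=\max_{W\subseteq U}\bigl(p_a(W)-p_b(W)\bigr),\qquad
s_{ab}=1-t_{ab}=\sum_{u\in U}\min\{p_a(u),p_b(u)\}.$$
Throughout, $0<t<1$, $s=1-t$, and logarithms are natural. We say that $\Xi$ is
{\em $t$-separated} if $t_{ab}\geq t$ whenever $a\neq b$. Let $r(n,t)$ and
$m(n,t)$ be the infima of $r(\Xi)$ and $m(\Xi)$ over all $t$-separated random
functions with $|A|=n$ and with any finite range $U$. These are the best
guarantees that can be given in terms of $n$ and $t$.

Steel and Sz\'ekely proved that $m(\Xi)>0$ if and only if the distributions
$p_a$ are distinct \cite[Proposition 2.1]{inv3}. They gave no estimate of the
margin, but for the return probability they stated the bound
\cite[Theorem 2.3]{inv3}
\begin{equation}\label{ss}
r(\Xi)\geq \frac1n+\frac{\tau}{n(n-1)},\qquad\mbox{where }\
\tau=\min_{a\in A}\sum_{b\in A}t_{ab},
\end{equation}
and deduced that $r(n,t)\geq(1+t)/n$. (All our references to \cite{inv3} are to
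its arXiv version.) Our aim is to find out how far these two results can be
improved.

The closest later result that we know of concerns a fixed prior distribution
$\mu$ on $A$. Pinelis \cite[Theorem 3]{pinelis} showed that
\begin{equation}\label{pin}
\max_\Gamma\sum_{a\in A}\mu(a)r_a\geq\frac1{n-\Delta},\qquad\mbox{where }\
\Delta=\sum_{\{a,b\}}\sum_{u\in U}|\mu(a)p_a(u)-\mu(b)p_b(u)|,
\end{equation}
and that the exact bound in terms of $\Delta$ is obtained by interpolating
linearly between integer values of $\Delta$. For a $t$-separated $\Xi$ and the
uniform prior, (\ref{pin}) guarantees an {\em average} return probability of
$1/(ns+t)$. It is tempting to expect the same guarantee for the minimum.
However, $r(\Xi)$ is governed by the least favourable prior, which need not be
uniform, and the direct estimate of $\Delta$ for a general prior (see
Section~\ref{four}) gives only $r(n,t)\geq 1/(1+2(n-1)s)$.

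In Section~\ref{two} we restate the problem in terms of systems of events. We
deduce that (\ref{ss}) is true when $\tau\geq 1$, but has a counterexample for
every $n\geq2$ and every $0<\tau<1$. We also find that $r(n,t)=1/(ns+t)$ when
$t\leq 1/(n-1)$.

Section~\ref{three} contains our main result: for all $n\geq 2$ and $0<t<1$,
$$\frac{1}{r(n,t)}=ns+\frac t4\log(1+nst)+O(t),$$
with an error term between $-t$ and $6t$. Thus, for fixed $t$ and large $n$,
the guarantee for the uniform prior is correct to first order for the minimax
problem, but it cannot be attained. The coefficient $\frac14$ comes from the
sharp constant in Hardy's inequality.

In Section~\ref{four} we assume, as in (\ref{ss}), that only sums of distances
are known. We determine the best bound in terms of $L=n-\tau$ alone. It equals
$1/(2L-1)$ when $2L$ is an integer, while the uniform prior would allow $1/L$.
So under this weaker hypothesis the absence of a prior can cost a factor
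approaching $2$.

In Section~\ref{five} we determine $m(n,t)$ up to absolute constant factors. It
has order $t/n^2$ for $t\leq1/(n-1)$, and order $t^2/(1+ns)$ for
$t\geq 1/(n-1)$. In particular, although every return probability can be raised
above $1/n$ by an amount of order $t/n$, no bound of that order holds for the
margin.

Our lower bounds on $r$ and $m$ hold for every range $U$. The examples that
match them are abstract, and we do not claim that they arise from phylogenetic
models.

\section{Return probabilities and systems of events}\label{two}
For events $S_a$ $(a\in A)$ in a probability space, we always write
$\pi_a=\PP[S_a]$. The following lemma lets us pass between random functions and
such systems.

\begin{lemma}\label{events}
\mbox{}
\begin{itemize}
\item[(i)] For every $\Xi:A\rightarrow U$ there are events $S_a$ with
$$\sum_{a\in A}\pi_a=\frac1{r(\Xi)}\qquad\mbox{and}\qquad
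\PP[S_a\cap S_b]\leq s_{ab}\max\{\pi_a,\pi_b\}\quad\mbox{for all }a,b.$$
\item[(ii)] Let $S_a$ $(a\in A)$ be events of positive probability in a finite
probability space $U$. Then the random function with
$p_a=\PP[\,\cdot\,|S_a]$ has
$$\sum_{a\in A}\pi_a\leq\frac1{r(\Xi)}\qquad\mbox{and}\qquad
\PP[S_a\cap S_b]= s_{ab}\max\{\pi_a,\pi_b\}\quad\mbox{for all }a,b.$$
\end{itemize}
\end{lemma}
\begin{proof}
{\em Part (i)} As in \cite{inv1, inv3}, the minimax theorem provides a
distribution $\mu$ on $A$ with $r(\Xi)=\sum_u\max_a\mu(a)p_a(u)$. The set
$$\{(u,y):\ u\in U,\ 0<y\leq\max_a\mu(a)p_a(u)\}$$
is a union of intervals of total length $r(\Xi)$. Choose a point of it
uniformly, and let $S_a$ be the event $y\leq\mu(a)p_a(u)$. Then
$\pi_a=\mu(a)/r(\Xi)$, and
$$\PP[S_a\cap S_b]=\sum_{u\in U}\min\{\pi_ap_a(u),\pi_bp_b(u)\}
\leq s_{ab}\max\{\pi_a,\pi_b\}.$$

{\em Part (ii)} The quantity $\min\{p_a(u),p_b(u)\}$ equals
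$\PP[u]/\max\{\pi_a,\pi_b\}$ on $S_a\cap S_b$ and vanishes elsewhere, which
gives the identity. The inequality holds because, for every $\Gamma$,
\[\sum_{a\in A}\pi_ar_a=\sum_{u\in U}\PP[u]\sum_{a:\,u\in S_a}\PP[\gamma_u=a]
\leq1.\qedhere\]
\end{proof}

\begin{proposition}\label{small}
Let $\tau\geq0$, and suppose that $\sum_bt_{ab}\geq\tau$ for all $a\in A$.
\begin{itemize}
\item[(i)] If $\tau\geq1$, then $r(\Xi)\geq\frac1n+\frac\tau{n(n-1)}$.
\item[(ii)] If $\tau\leq1$, then $r(\Xi)\geq\frac1{n-\tau}$.
\end{itemize}
\end{proposition}
\begin{proof}
Take the events of Lemma~\ref{events}(i), numbered so that
$\pi_1\geq\dots\geq\pi_n$. For $b>1$ we have
$1-\pi_b\geq\PP[S_1\setminus S_b]\geq t_{1b}\pi_1$. Therefore, for every
$j\leq n$,
\begin{equation}\label{first}
\pi_1+\dots+\pi_j\leq j-1+\pi_1\Bigl(1-\sum_{b=2}^jt_{1b}\Bigr).
\end{equation}
With $j=n$, the number $M=1/r(\Xi)$ satisfies $M\leq n-1+\pi_1(1-\tau)$. If
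$\tau\geq1$, we use $\pi_1\geq M/n$ to obtain $M(n-1+\tau)\leq n(n-1)$, which
is (i). If $\tau\leq1$, we use $\pi_1\leq1$ to obtain (ii).
\end{proof}

\subsection{Example to show that (\ref{ss}) fails when $0<\tau<1$}
Let $S_1$ be the sure event, and let $S_2,\dots,S_n$ be independent events of
probability $s$. Lemma~\ref{events}(ii) gives a random function with
$t_{ab}=t$ for all $a\neq b$. It has $\tau=(n-1)t$, and
$$r(\Xi)\leq\frac1{1+(n-1)s}=\frac1{n-\tau}=\frac1n+\frac{\tau}{n(n-\tau)}.$$
This contradicts (\ref{ss}) whenever $0<\tau<1$. Together with
Proposition~\ref{small}(ii), it shows that
\begin{equation}\label{exact}
r(n,t)=\frac1{ns+t}\qquad\mbox{for }\ t\leq\frac1{n-1}.
\end{equation}
It also shows that the gain over $1/n$ in (\ref{ss}) is asymptotically best
possible when $1\leq\tau=o(n)$.

For instance, if $p_1=(\frac23,\frac13)$ and $p_2=(1,0)$, a pair that is used
in \cite{inv3} for another purpose, then $r(\Xi)=\frac35$, whereas (\ref{ss})
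asserts at least $\frac23$. The slip is in inequality (15) of \cite{inv3},
where a sum over unordered pairs is bounded below by a sum over ordered pairs.

\section{The best bound under pairwise separation}\label{three}
Formula (\ref{exact}) does not extend to all $n$ and $t$. The next theorem
gives the correction.

\begin{theorem}\label{main}
For all $n\geq2$ and $0<t<1$, with $s=1-t$,
$$ns+\frac t4\log(1+nst)-t\ \leq\ \frac1{r(n,t)}\ \leq\
ns+\frac t4\log(1+nst)+6t.$$
\end{theorem}

By Lemma~\ref{events}, we have to decide how large $\sum_a\pi_a$ can be for
events $S_1,\dots,S_n$ such that
\begin{equation}\label{cond}
\PP[S_a\cap S_b]\leq s\,\pi_a\qquad\mbox{for all }a<b.
\end{equation}
In words, given that any one trial succeeds, each later trial succeeds with
probability at most $s$, and we ask for the largest expected number of
successes. Condition (\ref{cond}) can be written as
$\PP[S_a\setminus S_b]\geq t\pi_a$. The related condition in which $t\pi_a$ is
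replaced by a constant was studied by Trotter and Winkler \cite{trotter} and,
in the language of asymmetric codes, by Polyanskii and Zhang \cite{zchannel}.

We prove the upper bound here, and the lower bound in Section~\ref{hardy}. The
upper bound is a second moment argument in the manner of Chung and Erd\H{o}s
\cite{chung}, with weights as in Gallot \cite{gallot}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Let $\Xi$ be $t$-separated. Number the events of Lemma~\ref{events}(i) so that
$\pi_1\geq\dots\geq\pi_n$; then (\ref{cond}) holds. Put $e_a=\pi_a-s$, and let
$q$ be the number of positive $e_a$. Since
$1/r(\Xi)\leq ns+e_1+\dots+e_q$, we may assume that $q\geq1$. The indicators
$X_a$ of the events satisfy
$$\Var[X_b]=\pi_b(t-e_b),\qquad \Cov[X_a,X_b]\leq-\pi_ae_b\quad(a<b).$$
Given numbers $0=V_0\leq V_1\leq\dots\leq V_q$, set
$v_b=(V_b-V_{b-1})/\pi_b\geq 0$. Then
$$0\leq\Var\Bigl[\sum_{b=1}^qv_bX_b\Bigr]\leq
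\sum_{b=1}^qv_b^2\pi_b(t-e_b)-2\sum_{b=1}^qe_bv_bV_{b-1},$$
which rearranges to
\begin{equation}\label{second}
\sum_{b=1}^qe_b\,\frac{V_b^2-V_{b-1}^2}{\pi_b}\ \leq\
t\sum_{b=1}^q\frac{(V_b-V_{b-1})^2}{\pi_b}.
\end{equation}

Write $B_b=\pi_1+\dots+\pi_b$ and fix $1\leq j\leq q$. We take
$V_b=B_b/\sqrt{B_j}$ for $b\leq j$, and $V_b=\sqrt{B_b}$ for $b\geq j$. On the
left of (\ref{second}) all terms are non-negative, and the coefficient of $e_b$
is $1$ for $b>j$. In the sum on the right, the first $j$ terms add up to $1$,
and the term with index $b>j$ is
$$\frac{\sqrt{B_b}-\sqrt{B_{b-1}}}{\sqrt{B_b}+\sqrt{B_{b-1}}}
=\tanh\Bigl(\frac14\log\frac{B_b}{B_{b-1}}\Bigr)
\leq\frac14\log\frac{B_b}{B_{b-1}}.$$
As the $\pi_b$ are non-increasing, $B_q/B_j\leq q/j$. Hence
\begin{equation}\label{tail}
\sum_{b=j+1}^qe_b\leq t+\frac t4\log\frac qj.
\end{equation}
It remains to choose $j$ and to bound the first $j$ terms.
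\begin{itemize}
\item If $t\leq\frac12$, take $j=\min\{q,1+\lfloor1/t\rfloor\}$. Since
$(j-1)t\leq 1$, inequality (\ref{first}) gives $B_j\leq j-(j-1)t$, that is,
$e_1+\dots+e_j\leq t$.
\item If $t>\frac12$, take $j=\min\{q,1+\lfloor1/(2s)\rfloor\}$. Bonferroni's
inequality and (\ref{cond}) give $1\geq B_j-(j-1)sB_j\geq B_j/2$, and so
$e_1+\dots+e_j\leq2\leq4t$.
\end{itemize}
In both cases either $j=q$ or $j\geq1/(4st)$, and therefore
$q/j\leq4(1+nst)$. By (\ref{tail}),
\[\sum_{b=1}^qe_b\leq5t+\frac t4\log4+\frac t4\log(1+nst)
\leq6t+\frac t4\log(1+nst).\qedhere\]
\end{proof}

\subsection{Construction to show that the logarithmic term is needed}
\label{hardy}
We construct a random subset of $\{1,\dots,n\}$, and let $S_a$ be the event
that it contains $a$. The elements are grouped into blocks, and within each
block we choose a uniform subset of a prescribed size. Blocks of this kind,
independent of each other, are used in \cite{zchannel}. Here the prescribed
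sizes will be random and negatively correlated.

Let $h=\lceil1/(st)\rceil$, and let $J\geq0$ be the largest integer with
$2hJ(J+1)\leq n$. Split the first $2hJ(J+1)$ elements into consecutive blocks
of sizes $n_j=4hj$, for $j=1,\dots,J$. The expected number of elements chosen
from block $j$ will be
$$\nu_j=sn_j+\epsilon_j,\qquad\mbox{where }\ \epsilon_j=\frac t{2(j+2)}.$$
By the choice of $h$,
\begin{equation}\label{large}
t\nu_j\geq4j\qquad\mbox{and}\qquad tn_j\geq4j.
\end{equation}
We first check that the covariances we need are feasible.

\begin{lemma}\label{psd}
The symmetric $J\times J$ matrix $C$ with
$$C_{jj}=\nu_j(t-\epsilon_j)-\tfrac14,\qquad
C_{ij}=-\nu_i\epsilon_j\quad(i<j)$$
is positive semidefinite.
\end{lemma}
\begin{proof}
Hardy's inequality \cite[Theorem 327]{hlp} states that if $f\geq0$ is square
integrable on $(0,\infty)$ and $F(y)=\frac1y\int_0^yf$, then
$\int F^2\leq4\int f^2$. By the Cauchy--Schwarz inequality it follows that
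\begin{equation}\label{kernel}
\int_0^\infty\!\!\int_0^\infty\frac{f(y)f(z)}{\max\{y,z\}}\,dy\,dz
=2\int fF\leq4\int f^2.
\end{equation}

Put $w_j=t\nu_j^2/(t\nu_j-\frac14)$ and $W_j=w_1+\dots+w_j$, with $W_0=0$. Let
$\kappa=4hs$, so that $sn_j=\kappa j$ and $\kappa\geq4/t$. By (\ref{large}),
$$w_j\leq\nu_j+\frac4{15t}\leq\kappa j+\frac1t\leq\kappa\Bigl(j+\frac14\Bigr).$$
Thus $W_j\leq\kappa j(j+2)/2$, and
\begin{equation}\label{ratio}
\frac{\epsilon_j}{\nu_j}\leq\frac t{2\kappa j(j+2)}\leq\frac t{4W_j}.
\end{equation}
For $x\in\RR^J$ we have
$$x^TCx=\sum_j\Bigl(t\nu_j-\frac14\Bigr)x_j^2-
\sum_{i,j}\frac{\epsilon_{\max\{i,j\}}}{\nu_{\max\{i,j\}}}\,
\nu_ix_i\,\nu_jx_j.$$
Let $f$ equal $\nu_j|x_j|/w_j$ on $(W_{j-1},W_j]$, and $0$ beyond $W_J$. The
first sum is then $t\int f^2$. By (\ref{ratio}), the second sum is at most
$t/4$ times the double integral in (\ref{kernel}), and hence at most
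$t\int f^2$.
\end{proof}

Next we realize these covariances, up to a rounding error, by integers in the
required ranges.

\begin{lemma}\label{sizes}
On a finite probability space there are integer random variables
$N_1,\dots,N_J$ with $0\leq N_j\leq n_j$ and $\EE[N_j]=\nu_j$, such that
$$\EE[N_j(N_j-1)]\leq s\nu_j(n_j-1),\qquad
\EE[N_iN_j]=s\nu_in_j\quad(i<j).$$
\end{lemma}
\begin{proof}
By Lemma~\ref{psd} we can write $C=RR^T$ with $R$ lower triangular. Let
$\eta_1,\dots,\eta_J$ be independent uniform signs, and put
$Z_j=\nu_j+\sum_{i\leq j}R_{ji}\eta_i$. These variables have means $\nu_j$ and
covariance matrix $C$. By the Cauchy--Schwarz inequality,
$$|Z_j-\nu_j|\leq\sqrt{jC_{jj}}\leq\sqrt{jt\nu_j}.$$
The first inequality in (\ref{large}) shows that this is at most $\nu_j$. The
second, together with $\nu_j\leq n_j$, shows that it is at most
$tn_j/2\leq tn_j-\epsilon_j=n_j-\nu_j$. Therefore $0\leq Z_j\leq n_j$.

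Given $Z_1,\dots,Z_J$, round each $Z_j$ independently to
$N_j\in\{\lfloor Z_j\rfloor,\lceil Z_j\rceil\}$, with conditional mean $Z_j$.
This preserves the means and the covariances of distinct variables, and
increases each variance by at most $\frac14$. Hence, for $i<j$,
$$\EE[N_iN_j]=\nu_i\nu_j-\nu_i\epsilon_j=s\nu_in_j,$$
and
\[\EE[N_j(N_j-1)]\leq\nu_j(t-\epsilon_j)+\nu_j^2-\nu_j=s\nu_j(n_j-1).
\qedhere\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Given $N_1,\dots,N_J$, choose a uniform $N_j$-element subset of block $j$,
independently for each $j$. Choose each element outside the blocks with
probability $s$, independently of everything else. An element $a$ of block $j$
has $\pi_a=\nu_j/n_j$. By Lemma~\ref{sizes}, if $a<b$ both lie in block $j$,
then
$$\PP[S_a\cap S_b]=\frac{\EE[N_j(N_j-1)]}{n_j(n_j-1)}\leq s\pi_a,$$
and if they lie in blocks $i<j$, then
$\PP[S_a\cap S_b]=\EE[N_iN_j]/(n_in_j)=s\pi_a$. If $b$ lies outside the blocks,
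then $\PP[S_a\cap S_b]=s\pi_a$ by independence. So (\ref{cond}) holds, and
Lemma~\ref{events}(ii) gives a $t$-separated random function with
$$\frac1{r(\Xi)}\geq ns+\sum_{j=1}^J\epsilon_j\geq
ns+\frac t4\log\frac{(J+3)^2}9.$$
Finally, $n<2h(J+1)(J+2)$ and $hst\leq1+st\leq\frac54$, so
$1+nst\leq\frac52(J+3)^2$. The result follows, since
$\frac14\log\frac{45}2<1$.
\end{proof}

{\bf Remarks}
\begin{itemize}
\item The guarantee $1/(ns+t)$ for the uniform prior is also the minimax
guarantee when $t\leq1/(n-1)$, by (\ref{exact}). Theorem~\ref{main} shows that
it fails as a minimax guarantee once $nst\geq e^8$. We have not tried to
optimize this constant.
\item The construction does not need an exponentially large range. Only the
numbers $\pi_a$ and $\PP[S_a\cap S_b]$ matter, and by Carath\'eodory's theorem
they can be reproduced with $|U|\leq\binom{n+1}2+1$.
\end{itemize}

\section{Bounds from sums of distances}\label{four}
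The hypothesis of Proposition~\ref{small} can be written as
\begin{equation}\label{rows}
\sum_{b\in A}s_{ab}\leq L\qquad\mbox{for all }a\in A,
\end{equation}
where $L=n-\tau\geq1$ and the sum includes $s_{aa}=1$. The right side of
(\ref{ss}) never exceeds $2/n$, so it says little when $L$ is much smaller
than $n$. For $L\geq1$ define
$$\varphi(L)=\frac{2(k+1-L)}{k(k+1)},\qquad\mbox{where }\
k=\lfloor2L-1\rfloor.$$
This continuous function equals $1/(2L-1)$ when $2L$ is an integer, and is
linear in between. An expression of the same form occurs in the bound of Dawson
and Sankoff \cite{dawson} for the probability of a union.

\begin{theorem}\label{sums}
Let $L\geq1$. The infimum of $r(\Xi)$ over all random functions that satisfy
(\ref{rows}), with arbitrary finite $A$ and $U$, is $\varphi(L)$.
\end{theorem}

The lower bound can be deduced from the minimax theorem and Pinelis's
interpolated form of (\ref{pin}), because every prior satisfies
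$$n-\Delta=1+2\sum_{\{a,b\}}\sum_{u\in U}\min\{\mu(a)p_a(u),\mu(b)p_b(u)\}
\leq1+2\sum_{\{a,b\}}(\mu(a)+\mu(b))s_{ab}\leq2L-1.$$
What we add is an explicit inverse that needs no prior, and a construction
showing that this estimate cannot be improved.

\begin{proof}
{\em The inverse.} Given $u$, list $A$ in non-increasing order of $p_a(u)$. For
$i\leq\min\{k,n\}$, output the $i$th element with probability
$2(k+1-i)/(k(k+1))$, and assign any remaining probability arbitrarily. The
position $R_a(u)$ of $a$ in the list is at most the number of $b$ with
$p_b(u)\geq p_a(u)$. Hence $\EE_a[R_a]\leq\sum_bs_{ab}\leq L$, and
$$r_a\geq\frac{2(k+1-\EE_a[R_a])}{k(k+1)}\geq\varphi(L).$$

{\em The construction.} Since $\varphi(1)=1$, we may assume that $L>1$. Fix
$1<L'<L$, and now let $k=\lfloor2L'-1\rfloor$. As
$\frac{k+1}2\leq L'<\frac{k+2}2$, there is a random variable $N$ with values in
$\{k,k+1\}$ such that $\EE[N(N+1)]=2L'\,\EE[N]$. Taking expectations in
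$(N-k)(N-k-1)=0$ gives $\EE[N]=1/\varphi(L')$.

Choose integers $K,Q\geq2$ with $L'+k/Q\leq L$. Let $Y$ be uniform on
$\{1-k,\dots,K\}$, and for $1\leq j\leq K$ let $\Lambda_j$ be uniform on
$\{1,\dots,Q^j\}$, with all these variables and $N$ independent. Consider the
random interval $I=\{Y,\dots,Y+N-1\}$. Each $j\in\{1,\dots,K\}$ belongs to $I$
with probability $\EE[N]/(K+k)$. Given that $j\in I$, the expected number of
elements of $I$ that are at least $j$ is $\EE[N(N+1)/2]/\EE[N]=L'$.

Apply Lemma~\ref{events}(ii) to the events
$$S_{(j,i)}=\{j\in I,\ \Lambda_j=i\},\qquad 1\leq j\leq K,\quad
1\leq i\leq Q^j,$$
which have probabilities $Q^{-j}\EE[N]/(K+k)$. Fix $a=(j,i)$ and let
$b=(j',i')$ vary. For $j'\geq j$ we have $s_{ab}=\PP[S_b|S_a]$, and these
overlaps add up to at most $L'$. For $j'<j$ we have
$s_{ab}\leq\PP[S_b|S_a]/Q$, and these add up to at most $k/Q$. So (\ref{rows})
holds, while
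$$r(\Xi)\leq\Bigl(\sum_a\pi_a\Bigr)^{-1}=\frac{K+k}K\,\varphi(L').$$
Now let $K\rightarrow\infty$, and then $L'\rightarrow L$.
\end{proof}

\section{The margin of invertibility}\label{five}
A large return probability for $a$ does not prevent some other element from
being an even more probable output. We now estimate the margin, and so obtain a
quantitative form of \cite[Proposition 2.1]{inv3}.

\begin{theorem}\label{margin}
Let $n\geq2$, $0<t<1$ and $s=1-t$.
\begin{itemize}
\item[(i)] If $t\leq1/(n-1)$, then
$$\frac t{(n-1)(n-t)}\ \leq\ m(n,t)\ \leq\
\frac t{n(n-1)\bigl(1-(2n-1)t/6\bigr)}.$$
\item[(ii)] If $t\geq1/(n-1)$, then
$$\frac{t^2}{72(1+ns)}\ \leq\ m(n,t)\ \leq\ \frac{16t^2}{1+ns}.$$
\item[(iii)] In all cases $m(n,t)\geq0.81\,t^2/n$. If $t\rightarrow0$ and
$nt\rightarrow\infty$, then $m(n,t)\leq(1+o(1))\,t^2/n$.
\end{itemize}
\end{theorem}

The two bounds in (i) differ by a factor of at most $2$. They coincide for
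$n=2$, and their ratio tends to $1$ as $nt\rightarrow0$. Parts (i) and (ii)
together show that $m(n,t)$ has order $t(t+1/n)/(1+ns)$.

Our inverses are built from scores, by the following observation.

\begin{lemma}\label{score}
Let $K>0$, and suppose that functions $\sigma_a:U\rightarrow[0,\infty)$ satisfy
$\sum_a\sigma_a(u)\leq K$ for all $u$, and $\EE_a[\sigma_a-\sigma_b]\geq g$ for
all $a\neq b$. Then $m(\Xi)\geq g/K$.
\end{lemma}
\begin{proof}
Given $u$, output each $a$ with probability $\sigma_a(u)/K$, and with the
remaining probability output a uniform element of $A$. The uniform part cancels
in $\PP[\gamma_{\xi_a}=a]-\PP[\gamma_{\xi_a}=b]$.
\end{proof}

For $g>0$, such a family is a strictly proper scoring rule on the distributions
$p_a$; see Gneiting and Raftery \cite{gneiting}. In this language, the proof of
invertibility in \cite{inv3}, credited there to L.~Lu, uses the spherical
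score. We need three other scores. The first is made from the Scheff\'e sets of
density estimation \cite{devroye}, the second is a smoothed form of Good's
logarithmic score \cite{good}, and the third is a logarithmic score with a
cut-off.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{margin}]
Let $\Xi$ be $t$-separated. We may discard the points of $U$ at which every
$p_a$ vanishes.

{\em Part (i)} For each pair $\{a,c\}$, partition $U$ into sets $U_{ac}$ and
$U_{ca}$, with $p_a\geq p_c$ on the first and $p_c\geq p_a$ on the second. Then
$p_a(U_{ac})-p_c(U_{ac})=t_{ac}$. Put
$$K_0=\max_a\sum_{c\neq a}p_c(U_{ac}),\qquad
\sigma_a(u)=K_0+\sum_{c\neq a}\bigl(\II(u\in U_{ac})-p_c(U_{ac})\bigr)\geq0.$$
We have $\EE_a[\sigma_a]=K_0+\sum_ct_{ac}$ and
$\EE_a[\sigma_b]\leq K_0+\sum_{c\neq b}t_{ac}$, so
$\EE_a[\sigma_a-\sigma_b]\geq t_{ab}\geq t$ for $b\neq a$. Moreover, for every
$u$,
$$\sum_{a\in A}\sigma_a(u)=nK_0+\sum_{\{a,c\}}t_{ac}.$$
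Let $a^*$ attain the maximum defining $K_0$, and put
$T=\sum_ct_{a^*c}\geq(n-1)t$. Then $K_0\leq n-1-T$, and the triangle inequality
through $a^*$ gives $\sum_{\{a,c\}}t_{ac}\leq(n-1)T$. Thus
$\sum_a\sigma_a(u)\leq n(n-1)-T\leq(n-1)(n-t)$, and Lemma~\ref{score} applies.

{\em Part (iii)} Let $\bar p=\frac1n\sum_ap_a$ and
$q_a=\frac34p_a+\frac14\bar p$, and put
$$f_a(u)=\log\Bigl(1+\frac{3p_a(u)}{\bar p(u)}\Bigr),\qquad
\sigma_a(u)=\frac34f_a(u)+\frac14\sum_{v\in U}\bar p(v)f_a(v)\geq0.$$
By concavity, $\sum_af_a(u)\leq n\log4$ for every $u$, and so
$\sum_a\sigma_a(u)\leq n\log4$. Since $f_a-f_b=\log(q_a/q_b)$, Pinsker's
inequality gives, for $b\neq a$,
$$\EE_a[\sigma_a-\sigma_b]=\sum_{u\in U}q_a(u)\log\frac{q_a(u)}{q_b(u)}
\geq\frac12\Bigl(\frac34\,d(a,b)\Bigr)^2\geq\frac98t^2.$$
Now use Lemma~\ref{score} and the inequality $9/(8\log4)>0.81$.

{\em Part (ii)} If $s\geq\frac1{36}$, the bound follows from (iii). Assume that
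$s<\frac1{36}$, and define
$$\psi(x)=\begin{cases}0,&\mbox{if }0\leq x<1;\\
1+\log x/\log(1/s),&\mbox{if }x\geq1.\end{cases}$$
Directly from the definition,
\begin{align}
\psi(xy)&\leq\psi(x)+\psi(y)&&\mbox{for }x,y\geq0,\label{sub}\\
\psi(xy)&\leq\psi(x)-\tfrac12&&\mbox{for }x\geq1,\ 0\leq y\leq\sqrt s.
\label{drop}
\end{align}
For $x\geq1$ we also have $\psi(x)=2+\log(sx)/\log(1/s)\leq2+sx$. Therefore,
for $b\neq a$,
\begin{equation}\label{cost}
\EE_a\bigl[\psi(p_b/p_a)\bigr]\leq
\sum_{u:\,p_b(u)\geq p_a(u)}\bigl(2p_a(u)+sp_b(u)\bigr)\leq3s.
\end{equation}

Call $a$ {\em plausible} at $u$ if $p_a(u)>0$ and
$\sum_{b\neq a}\psi(p_b(u)/p_a(u))\leq6ns$. By (\ref{cost}) and Markov's
inequality, $a$ is plausible at $\xi_a$ with probability at least $\frac12$. If
no element is plausible at $u$, set all $\sigma_b(u)=0$. Otherwise let $w(u)$
be the least value of $p_a(u)$ among the plausible $a$, and set
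$\sigma_b(u)=\psi(p_b(u)/w(u))$ for all $b\in A$. In either case
$\sum_b\sigma_b(u)\leq1+6ns$.

Fix $a\neq b$, and let $G$ be the set of $u$ at which $a$ is plausible and
$p_b(u)\leq\sqrt s\,p_a(u)$. Wherever $p_b>\sqrt s\,p_a$, we have
$\min\{p_a,p_b\}\geq\sqrt s\,p_a$. Since $s_{ab}\leq s$, such points have
$p_a$-probability at most $\sqrt s$, and so
$p_a(G)\geq\frac12-\frac16=\frac13$. By (\ref{drop}),
$\sigma_a-\sigma_b\geq\frac12$ on $G$. By (\ref{sub}),
$\sigma_a-\sigma_b\geq-\psi(p_b/p_a)$ wherever $p_a>0$. Hence
$$\EE_a[\sigma_a-\sigma_b]\geq\frac16-3s\geq\frac1{12},$$
and Lemma~\ref{score} gives $m(\Xi)\geq1/(12(1+6ns))\geq t^2/(72(1+ns))$.
\end{proof}

\subsection{Construction to show that the margin cannot be larger}
We place $\ell$ distributions on a line segment, at distance $t$ from one to
the next, and arrange the others so that their average is an endpoint of the
segment. Comparisons between neighbours then force every element of the second
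group to have a return probability of about $\ell^2$ times the margin, on
average.

Let
$$\ell=\min\{n-1,\lfloor1/t\rfloor\},\qquad N=n-\ell,\qquad
k=1+\lfloor s(N-1)\rfloor.$$
Let $U$ consist of the $k$-element subsets of $\{1,\dots,N\}$ and one further
point $*$, and let $\lambda$ be the uniform distribution on these subsets. Take
$A=\{a_1,\dots,a_N,c_1,\dots,c_\ell\}$. The variable $\xi_{a_i}$ is a uniform
$k$-element subset containing $i$. The variable $\xi_{c_j}$ equals $*$ with
probability $jt$, and is otherwise drawn from $\lambda$.

Two distinct elements $a_i$ have overlap $(k-1)/(N-1)\leq s$. For any other
pair of elements, the probabilities of $*$ differ by at least $t$. So this
random function is $t$-separated. Note also that
\begin{equation}\label{design}
\frac1N\sum_{i=1}^Np_{a_i}=\lambda\qquad\mbox{and}\qquad
\frac kN\,p_{a_i}\leq\lambda.
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{margin}]
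Let $\Gamma$ attain the margin $m=m(\Xi)>0$. For $1\leq j\leq\ell$ put
$$x_j=\sum_{u\in U}\lambda(u)\PP[\gamma_u=c_j],\qquad y_j=\PP[\gamma_*=c_j],$$
and let $x_0=\frac1N\sum_ir_{a_i}$. Averaging the inequalities
$r_{a_i}-\PP[\gamma_{\xi_{a_i}}=c_1]\geq m$ and using (\ref{design}), we get
$x_0-x_1\geq m$. For $2\leq j\leq\ell$, compare the outputs $c_{j-1}$ and
$c_j$, first when the input is $c_{j-1}$ and then when it is $c_j$:
\begin{align}
(1-(j-1)t)(x_{j-1}-x_j)-(j-1)t\,(y_j-y_{j-1})&\geq m,\label{left}\\
-(1-jt)(x_{j-1}-x_j)+jt\,(y_j-y_{j-1})&\geq m.\label{right}
\end{align}

{\em Part (i)} Here $\ell=n-1$ and $N=k=1$, so $p_{a_1}=\lambda$. Thus $a_1$
plays the role of $c_0$, and (\ref{left}) and (\ref{right}) hold for $j=1$ as
well, with $y_0=\PP[\gamma_*=a_1]$. Multiply them by the non-negative numbers
$1-jt$ and $1-(j-1)t$ respectively, and add. This gives
$$t(y_j-y_{j-1})\geq(2-(2j-1)t)\,m,$$
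whence $ty_j\geq(2j-j^2t)m$. Since $\sum_jy_j\leq1$, we conclude that
$$t\geq m\sum_{j=1}^{n-1}(2j-j^2t)=m\,n(n-1)\Bigl(1-\frac{(2n-1)t}6\Bigr).$$

{\em Parts (ii) and (iii)} Now $t\geq 1/(n-1)$, so
$\ell=\lfloor1/t\rfloor\geq1/(2t)$. Adding $j$ times (\ref{left}) to $j-1$
times (\ref{right}) gives $x_{j-1}-x_j\geq(2j-1)m$, and we have already
obtained this for $j=1$. As $x_\ell\geq0$, it follows that
$x_j\geq(\ell^2-j^2)m\geq\ell(\ell-j)m$ for $0\leq j\leq\ell$. By
(\ref{design}),
\begin{equation}\label{budget}
1=\sum_{b\in A}\sum_{u\in U}\lambda(u)\PP[\gamma_u=b]
\geq kx_0+\sum_{j=1}^\ell x_j\geq m\ell^2\Bigl(k+\frac{\ell-1}2\Bigr).
\end{equation}
On the other hand,
$$1+ns=1+s(N-1)+s(\ell+1)\leq k+\ell+2\leq4\Bigl(k+\frac{\ell-1}2\Bigr).$$
Hence $m\leq4/(\ell^2(1+ns))\leq16t^2/(1+ns)$, which is (ii). If
$t\rightarrow0$ and $nt\rightarrow\infty$, then $\ell t\rightarrow1$ and
$k/n\rightarrow1$, so (\ref{budget}) gives (iii).
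\end{proof}

{\bf Remarks}
\begin{itemize}
\item Theorem~\ref{margin}(iii) places $n\,m(n,t)/t^2$ between $0.81$ and
$1+o(1)$ when $t\rightarrow0$ and $nt\rightarrow\infty$. We have not determined
its limit.
\item For sums of distances, Section~\ref{two} settles the gain over $1/n$
asymptotically when $\tau=o(n)$, and Theorem~\ref{sums} gives the best bound
that does not involve $n$. The best bound when $\tau/n$ tends to a constant
strictly between $0$ and $1$ remains open.
\end{itemize}

\end{document}
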